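\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{condition}{Condition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\proj}{proj}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\AL}{\mathcal{L}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\defeq}{\stackrel{\rm def}{=}}

\title{A Short Proof of the Sample Complexity of the\\ Adaptive Sampling Augmented Lagrangian Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the $\bigO(\epsilon^{-3-\delta})$ sample complexity theorem of Bollapragada, Karamanli, Keith, Lazarov, Petrides and Wang for their adaptive sampling augmented Lagrangian method. The outer iterations are handled by completing two squares, and the inner iterations by one telescoping sum. The proof needs no Moreau envelope, minimax theorem, dual smoothness or last-iterate rate. The theorem is false as printed, because of its post-processing step, and we give two one-dimensional counterexamples. Once the choice of the iterate to be post-processed is corrected, we obtain the printed bounds, constants included, whenever the final penalty parameter is at least three quarters of the working one. For all other penalty parameters we obtain them with an extra constant factor, which cannot be omitted. We also show that the assumed bound on the gradients is automatic in the form we need.
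\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns the stochastic convex program
\begin{equation}\label{eq:problem}
\min_{x\in\X}\ f(x)=\E_\zeta[F(x,\zeta)]\quad\text{subject to}\quad c(x)\defeq Ax-b=0,
\end{equation}
where $\X\subset\R^n$ is convex and compact, $A\in\R^{m\times n}$, $b\in\R^m$, and $f$ is accessed through unbiased sampled gradients $\nabla F(x,\zeta)$.

Bollapragada et al.\ \cite{BKKLPW} solve \eqref{eq:problem} by an inexact augmented Lagrangian method with a fixed penalty parameter $\alpha$. Each subproblem is passed to a projected gradient method whose sample size adapts to the length of the step. After $K$ outer iterations, one iterate is selected and refined by a final solve with a penalty parameter $\tilde\alpha$. Their main theorem \cite[Theorem~4.5]{BKKLPW} gives explicit bounds of order $\epsilon^{-1}$ on the number of outer iterations, and of order $\epsilon^{-3-\delta}$ on the expected number of sampled gradients, needed to reach accuracy $\epsilon$. Here $\delta>0$ is chosen by the user.

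\subsection{Contributions}
We prove these bounds (Theorem~\ref{thm:main}) from three short lemmas that use only elementary properties of smooth convex functions and projections. Two observations shorten the argument. First, the augmented Lagrangian grows quadratically in $c(x)$ away from its minimizers, and this alone controls both a multiplier update and a change of penalty parameter. Second, a solve of $T$ steps that starts at distance $d$ from the solution set costs at most a constant times $(T/d)^2$, and the sum of the optimality gaps bounds $T/d$ directly. Table~\ref{tab:compare} lists what these observations replace.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.25}
\caption{Ingredients of the two proofs.}\label{tab:compare}
\begin{tabular}{p{2.3cm}p{7.2cm}p{4.4cm}}
\hline
step & proof in \cite{BKKLPW} & proof given here\\ \hline
outer loop & Moreau envelope of the dual function, its gradient formula and smoothness, Sion's minimax theorem, dual descent lemma & a completed square (Lemma~\ref{lem:outer})\\
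inner loop & last-iterate rate quoted from \cite{Beiser,Xie}, and a quoted bound on the projected gradient & one inequality, proved in full (Lemma~\ref{lem:step})\\
sample count & a rounded upper bound on $T$ and a separate lower bound on $d$ & one bound on $T/d$ (Lemma~\ref{lem:cost})\\ \hline
\end{tabular}
\end{table}

The printed statement is false, and ours differs from it in two corresponding ways. Section~\ref{sec:examples} shows that neither change can be left out.
\begin{enumerate}
\item In \cite{BKKLPW}, the selected index minimizes $\E\|c(x_k)\|^2$, where $x_k$ is the computed solution of the $k$th subproblem. We use the exact solution $x_k^*$ in this rule, or simply draw the index at random.
\item If $\tilde\alpha<3\alpha/4$, our iteration count carries a factor that depends on $\alpha/\tilde\alpha$. If $\tilde\alpha\ge3\alpha/4$, we recover the printed constants.
\end{enumerate}
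The second counterexample also defeats the parameter choice behind the $\bigO(\epsilon^{-2})$ bound of \cite[Corollary~4.6]{BKKLPW}. Appendix~\ref{app:large} recovers that order with another penalty parameter and stopping rule. We do not treat the separate results of \cite{BKKLPW} for strongly convex objectives.

\subsection{Literature Review}
The method of multipliers is due to Hestenes \cite{Hestenes} and Powell \cite{Powell}. Rockafellar \cite{Rockafellar} analyzed its inexact form as a dual proximal point method. The closest deterministic predecessor of \cite{BKKLPW} is the work of Lan and Monteiro \cite{LanMonteiro}, which has a post-processing step and relies on the smoothness of the augmented dual function. The growth inequality \eqref{eq:growth} is classical; see \cite{Rockafellar,LanMonteiro}.

Completing a square to obtain dual ascent is an idea found in Devolder, Glineur and Nesterov \cite{DGN} and in Liu, Liu and Ma \cite[Lemma~3.1]{LLM}. These authors linearize at the computed point, and so require the linearized optimality gap to be small. That gap can be of the order of the square root of the function gap, which is what \cite{BKKLPW} controls. The first half of Lemma~\ref{lem:outer} is a variant of their computation, centered at the exact minimizer. Xu \cite{Xu} gives a primal analysis of averaged iterates, and Sujanani, Ghadimi and Wolkowicz \cite{SGW} treat subproblems stopped by a stationarity test. All of these works are deterministic. The multiplier estimate in Appendix~\ref{app:bound} is the mean-square form of estimates in \cite[Lemma~3.3]{LLM} and \cite[Theorem~3]{Xu}.

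The sampling condition descends from the norm test of Byrd et al.\ \cite{Byrd}, which was extended to constrained problems in \cite{Beiser,Xie}. Lemma~\ref{lem:step}, its proof and the telescoped form \eqref{eq:regret} are condensed from Xie et al.\ \cite[Sections~3.2 and~3.3]{Xie}. Returning a randomly chosen iterate is a device of Ghadimi and Lan \cite{GL}.

\subsection{Notation}
Norms and inner products are Euclidean, and $\|A\|$ is the operator norm. We write $\proj_\X$ for the projection onto $\X$ and $D$ for a bound on the diameter of $\X$. Where a reference has an arXiv identifier, numbered citations follow the arXiv version.

\subsection{Organization}
Sections~\ref{sec:prelim} and~\ref{sec:alg} set out the assumptions and the algorithm. Section~\ref{sec:theory} contains the proof, Section~\ref{sec:examples} the counterexamples, and Section~\ref{sec:final} closing comments. The proof does not depend on the two appendices.

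\section{Preliminaries and Assumptions}\label{sec:prelim}

The Lagrangian of \eqref{eq:problem} and its augmented form with penalty parameter $\beta>0$ are
\[
\ell(x,\lambda)=f(x)-\langle\lambda,c(x)\rangle,\qquad
\AL(x,\lambda;\beta)=\ell(x,\lambda)+\frac\beta2\|c(x)\|^2 .
\]
As in \cite{BKKLPW}, a random pair $(x,\lambda)$ is called \emph{$\epsilon$-accurate} for the step size $\eta$ if
\begin{equation}\label{eq:accurate}
\E\|c(x)\|^2\le\epsilon
\quad\text{and}\quad
\E\left\|\frac{\proj_\X(x-\eta\nabla_x\ell(x,\lambda))-x}{\eta}\right\|^2\le\epsilon .
\end{equation}
The two norms are the \emph{feasibility error} and the \emph{stationarity error}.

\subsection{Assumptions}
The following are \cite[Assumptions~2.1 and~2.2]{BKKLPW}. They are in force throughout.

\begin{assumption}\label{ass:smooth}
On $\X$, the function $f$ is convex and has an $L$-Lipschitz gradient.
\end{assumption}

\begin{assumption}\label{ass:kkt}
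The set $\X$ is convex and compact. There are $x^*\in\X$ and $\lambda^*\in\R^m$ such that $c(x^*)=0$ and $x^*$ minimizes $\ell(\cdot,\lambda^*)$ over $\X$.
\end{assumption}

It follows that $\AL(\cdot,\lambda;\beta)$ is convex on $\X$ and has an $(L+\beta\|A\|^2)$-Lipschitz gradient there.

\subsection{Quadratic Growth}
Denote the optimality gap of a subproblem by
\[
\Gamma(x,\lambda;\beta)\defeq\AL(x,\lambda;\beta)-\min_{y\in\X}\AL(y,\lambda;\beta).
\]
If $z$ minimizes $\AL(\cdot,\lambda;\beta)$ over $\X$, then
\begin{equation}\label{eq:growth}
\Gamma(x,\lambda;\beta)\ge\frac\beta2\|c(x)-c(z)\|^2\qquad\forall x\in\X .
\end{equation}
Indeed, $\AL(\cdot,\lambda;\beta)-\frac\beta2\|c(\cdot)-c(z)\|^2$ is $f$ plus an affine function, so it is convex. It has the same gradient at $z$ as $\AL(\cdot,\lambda;\beta)$, so $z$ minimizes it over $\X$ too. In particular, $c(z)$ is the same for all minimizers $z$.

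\section{Algorithmic Framework}\label{sec:alg}

Algorithm~\ref{alg:main} is \cite[Algorithm~3.1]{BKKLPW} followed by the post-processing step of \cite[Corollary~4.3]{BKKLPW}. A call $\mathcal S(\lambda,\beta,\tau,y_0)$ to the solver approximately minimizes $\AL(\cdot,\lambda;\beta)$ over $\X$, starting from $y_0$, with tolerance $\tau$.

\begin{algorithm}[H]
\caption{Inexact Augmented Lagrangian Method with Post-Processing}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $x_{-1}\in\X$, $\lambda_0\in\R^m$, $\alpha,\tilde\alpha>0$, $K\ge1$, tolerances $\tau_k\ge0$ and $h\ge0$.
\FOR{$k=0,\dots,K-1$}
\STATE $x_k\gets\mathcal S(\lambda_k,\alpha,\tau_k,x_{k-1})$ and $\lambda_{k+1}\gets\lambda_k-\alpha c(x_k)$
\ENDFOR
\STATE Select $k_*\in\{0,\dots,K-1\}$
\STATE Return $\tilde x\gets\mathcal S(\lambda_{k_*},\tilde\alpha,h/K,x_{k_*})$ and $\tilde\lambda\gets\lambda_{k_*}-\tilde\alpha c(\tilde x)$
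\end{algorithmic}
\end{algorithm}

Whenever we discuss a single call, expectations are conditional on everything that precedes it. The data $(\lambda,\beta,\tau,y_0)$ are then constants, and we write $\phi=\AL(\cdot,\lambda;\beta)$.

\subsection{Adaptive Sampling Projected Gradient Method}
Fix $\theta_g\in[0,1/\sqrt2)$, and define the step size and the projected gradient by
\[
\eta_\beta\defeq\frac{1-2\theta_g^2}{L+\beta\|A\|^2},\qquad
R(x,\lambda;\beta)\defeq\frac{\proj_\X(x-\eta_\beta\nabla_x\AL(x,\lambda;\beta))-x}{\eta_\beta}.
\]
Since $\nabla_x\AL(x,\lambda;\beta)=\nabla_x\ell(x,\lambda^+)$ for $\lambda^+=\lambda-\beta c(x)$, the stationarity error of $(x,\lambda^+)$ for the step size $\eta_\beta$ is $\|R(x,\lambda;\beta)\|$.

At step $t$, the solver chooses a sample size, draws a set $S_t$ of that many fresh i.i.d.\ samples, and sets
\begin{equation}\label{eq:inner}
y_{t+1}=\proj_\X\bigl(y_t-\eta_\beta(\nabla\phi(y_t)+\xi_t)\bigr),\qquad
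\xi_t=\frac1{|S_t|}\sum_{\zeta\in S_t}\nabla F(y_t,\zeta)-\nabla f(y_t).
\end{equation}
Let $\E_t$ be the expectation given everything that precedes this draw, so that $\E_t\xi_t=0$. The sample sizes obey \cite[Condition~3.1]{BKKLPW}, which reads as follows.

\begin{condition}[Sampling Condition]\label{con:sample}
At every step, $\eta_\beta^2\,\E_t\|\xi_t\|^2\le\theta_g^2\,\|\E_t[y_{t+1}-y_t]\|^2$.
\end{condition}

\subsection{Inexactness and Selection Conditions}
The next condition combines Tolerance Condition~II of \cite{BKKLPW}, with $\theta_e=0$ as in their theorem, and their requirement on the final solve.

\begin{condition}[Tolerance Condition]\label{con:tol}
Every call returns $x\in\X$ with $\E\,\Gamma(x,\lambda;\beta)\le\beta\tau/2$.
\end{condition}

The \emph{adaptive sampling solver} runs \eqref{eq:inner} under Condition~\ref{con:sample} and returns $y_T$, where $T\ge0$ is the first index at which Condition~\ref{con:tol} holds. This test involves an expectation, so $T$ is a constant given the history before the call.

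The last condition replaces the selection rule of \cite{BKKLPW}. Let $x_k^*$ minimize $\AL(\cdot,\lambda_k;\alpha)$ over $\X$.

\begin{condition}[Selection Condition]\label{con:select}
Either $k_*$ minimizes $\E\|c(x_k^*)\|^2$ over $0\le k<K$, or $k_*$ is uniformly distributed on $\{0,\dots,K-1\}$ and independent of the outer iterations.
\end{condition}

\section{Theory}\label{sec:theory}

\subsection{Convergence Results}
Let $g(\lambda)\defeq\min_{x\in\X}\AL(x,\lambda;\alpha)$. Taking $x=x^*$ shows that $g(\lambda)\le f(x^*)$ for every $\lambda$. We set
\[
\Delta\defeq f(x^*)-g(\lambda_0),\qquad \rho\defeq\frac{\alpha}{\tilde\alpha},\qquad
\kappa\defeq\max\left\{1,\frac{\rho^2+(1-\rho)^2}{2}\right\},
\]
and note that $\kappa=1$ if $\tilde\alpha\ge3\alpha/4$. The first lemma describes the effect of changing the multiplier and of changing the penalty parameter.

\begin{lemma}\label{lem:outer}
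Let $z$ minimize $\AL(\cdot,\lambda;\alpha)$ over $\X$. Then, for every $x\in\X$,
\begin{align}
\frac\alpha2\|c(z)\|^2&\le g(\lambda-\alpha c(x))-g(\lambda)+\Gamma(x,\lambda;\alpha),\label{eq:ascent}\\
\|c(x)\|^2&\le4\kappa\|c(z)\|^2+\frac4{\tilde\alpha}\Gamma(x,\lambda;\tilde\alpha).\label{eq:feas}
\end{align}
\end{lemma}

\begin{proof}
Let $y$ attain the minimum that defines $g(\lambda-\alpha c(x))$, and put $u=c(x)$, $v=c(y)$, $w=c(z)$. Then $g(\lambda-\alpha u)=\AL(y,\lambda;\alpha)+\alpha\langle u,v\rangle$, so the right-hand side of \eqref{eq:ascent} equals
\begin{align*}
\Gamma(x,\lambda;\alpha)+\Gamma(y,\lambda;\alpha)+\alpha\langle u,v\rangle
&\ge\frac\alpha2\left(\|u-w\|^2+\|v-w\|^2+2\langle u,v\rangle\right)\\
&=\frac\alpha2\left(\|w\|^2+\|u+v-w\|^2\right),
\end{align*}
where the inequality is \eqref{eq:growth}. This proves \eqref{eq:ascent}. Next, comparing $x$ with $z$ and using \eqref{eq:growth} again,
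\begin{align*}
\Gamma(x,\lambda;\tilde\alpha)\ge\AL(x,\lambda;\tilde\alpha)-\AL(z,\lambda;\tilde\alpha)
&\ge\frac\alpha2\|u-w\|^2+\frac{\tilde\alpha-\alpha}2\left(\|u\|^2-\|w\|^2\right)\\
&=\frac{\tilde\alpha}2\left(\|u-\rho w\|^2-(1-\rho)^2\|w\|^2\right).
\end{align*}
Together with $\|u\|^2\le2\|u-\rho w\|^2+2\rho^2\|w\|^2$, this proves \eqref{eq:feas}.
\end{proof}

The second lemma, which follows \cite{Xie}, describes one projected gradient step.

\begin{lemma}\label{lem:step}
Let $\phi=\AL(\cdot,\lambda;\beta)$ and $\eta=\eta_\beta$, and fix $x,y\in\X$. Let $y^+=\proj_\X(y-\eta(\nabla\phi(y)+\xi))$, where $\E\xi=0$ and $\eta^2\E\|\xi\|^2\le\theta_g^2\E\|y^+-y\|^2$. Then
\begin{equation}\label{eq:step}
2\eta\,\E[\phi(y^+)-\phi(x)]\le\|y-x\|^2-\E\|y^+-x\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
We have
\begin{align*}
2\eta[\phi(y^+)-\phi(x)]
&\le2\eta\langle\nabla\phi(y),y^+-x\rangle+(1-2\theta_g^2)\|y^+-y\|^2\\
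&\le2\langle y-y^+-\eta\xi,\,y^+-x\rangle+(1-2\theta_g^2)\|y^+-y\|^2\\
&=\|y-x\|^2-\|y^+-x\|^2+2\eta\langle\xi,x-y^+\rangle-2\theta_g^2\|y^+-y\|^2,
\end{align*}
where the first inequality uses the convexity and smoothness of $\phi$, and the second is the optimality condition of the projection. Let $\bar y=\proj_\X(y-\eta\nabla\phi(y))$. Since $\E\xi=0$ and $\proj_\X$ is nonexpansive,
\[
\E\langle\xi,x-y^+\rangle=\E\langle\xi,\bar y-y^+\rangle\le\eta\,\E\|\xi\|^2 .
\]
The sum of the last two terms above therefore has nonpositive expectation.
\end{proof}

The case $\xi=0$, $y=x$ of \eqref{eq:step} bounds the stationarity error:
\begin{equation}\label{eq:stat}
\|R(x,\lambda;\beta)\|^2\le\frac2{\eta_\beta}\Gamma(x,\lambda;\beta)\qquad\forall x\in\X .
\end{equation}

\subsection{Sample Complexity}
The sample count in \cite{BKKLPW} rests on their Assumption~4.1 with $\delta_0=0$. It is stated there as an equality, and we need only the upper bound.

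\begin{assumption}\label{ass:growth}
In every call, $\E|S_t|\le C(t+1)/d^2$, where $d$ is the distance from $y_0$ to the set of minimizers of $\phi$ over $\X$. Here $C=c_0\omega/\theta_g^2$, where $c_0$ is a constant and $\omega$ bounds the variance of $\nabla F(x,\zeta)$ on $\X$.
\end{assumption}

\begin{lemma}\label{lem:cost}
Suppose Assumption~\ref{ass:growth} holds and $\tau>0$. Then a call to the adaptive sampling solver terminates, and
\[
\E\sum_{t<T}|S_t|\le\frac{2C}{\beta^2\tau^2}\left(\frac{D^2}{\eta_\beta^2}+4\|\nabla\phi(y_0)\|^2\right).
\]
\end{lemma}

\begin{proof}
Let $z$ be the minimizer nearest to $y_0$, and put $\gamma_t=\E\,\Gamma(y_t,\lambda;\beta)$. If $d=0$ then $T=0$, so assume $d>0$. By Condition~\ref{con:sample} and Jensen's inequality, Lemma~\ref{lem:step} applies to each step under $\E_t$. Taking $x=z$ and telescoping gives
\begin{equation}\label{eq:regret}
2\eta_\beta\sum_{1\le t<T}\gamma_t\le d^2 .
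\end{equation}
Convexity gives $\gamma_0\le\|\nabla\phi(y_0)\|\,d$, and $2\gamma_t>\beta\tau$ for every $t<T$. Hence
\[
T\beta\tau\le2\sum_{t<T}\gamma_t\le d\left(2\|\nabla\phi(y_0)\|+\frac D{\eta_\beta}\right).
\]
Thus $T$ is finite, and the claim follows because $\sum_{t<T}\E|S_t|\le C(T/d)^2$ by Assumption~\ref{ass:growth}.
\end{proof}

The main theorem follows by summing these estimates over the calls.

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{ass:smooth} and~\ref{ass:kkt} hold. Let $\delta>0$, $\tau_k=\tau_0(k+1)^{-1-\delta/2}$, $a_\infty=\sum_{k\ge0}(k+1)^{-1-\delta/2}$, $\eta=\eta_\alpha$ and $\tilde\eta=\eta_{\tilde\alpha}$. Run Algorithm~\ref{alg:main} under Conditions~\ref{con:tol} and~\ref{con:select}. Then $(\tilde x,\tilde\lambda)$ is $\epsilon$-accurate for the step size $\tilde\eta$ whenever
\begin{equation}\label{eq:K}
K\ge K_\epsilon\defeq\left\lceil\frac1\epsilon\max\left\{\kappa\left(\frac{8\Delta}\alpha+4\tau_0a_\infty\right)+2h,\ \frac{\tilde\alpha h}{\tilde\eta}\right\}\right\rceil .
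\end{equation}
Suppose further that $\tau_0,h,\theta_g>0$, that $\mathcal S$ is the adaptive sampling solver, and that Assumption~\ref{ass:growth} holds. Let $D_\AL$ bound the full expectation of $\|\nabla\phi(y_0)\|^2$ in each of the $K+1$ calls. Then the total number $\mathcal W$ of sampled gradients satisfies
\begin{equation}\label{eq:W}
\E[\mathcal W]\le\frac{B(K+1)^{3+\delta}}{\alpha^2\tau_0^2(3+\delta)}+\frac{\tilde BK^2}{\tilde\alpha^2h^2},
\end{equation}
where $B=2C(D^2/\eta^2+4D_\AL)$ and $\tilde B=2C(D^2/\tilde\eta^2+4D_\AL)$.
\end{theorem}

\begin{proof}
Apply \eqref{eq:ascent} with $(x,\lambda)=(x_k,\lambda_k)$, take expectations, and sum over $k<K$. This yields
\[
K\,\E\|c(x_{k_*}^*)\|^2\le\sum_{k<K}\E\|c(x_k^*)\|^2
\le\frac2\alpha\E[g(\lambda_K)-g(\lambda_0)]+\sum_{k<K}\tau_k
\le\frac{2\Delta}\alpha+\tau_0a_\infty,
\]
where the three inequalities use Condition~\ref{con:select}, Condition~\ref{con:tol} and $g\le f(x^*)$, respectively. The final call has $\E\,\Gamma(\tilde x,\lambda_{k_*};\tilde\alpha)\le\tilde\alpha h/(2K)$. By \eqref{eq:feas} and \eqref{eq:stat},
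\[
\E\|c(\tilde x)\|^2\le\frac{4\kappa}K\left(\frac{2\Delta}\alpha+\tau_0a_\infty\right)+\frac{2h}K,
\qquad
\E\|R(\tilde x,\lambda_{k_*};\tilde\alpha)\|^2\le\frac{\tilde\alpha h}{\tilde\eta K}.
\]
Both are at most $\epsilon$ when $K\ge K_\epsilon$, which is \eqref{eq:accurate}.

By Lemma~\ref{lem:cost}, the expected cost of outer iteration $k$ is at most $B/(\alpha\tau_k)^2=B(k+1)^{2+\delta}/(\alpha\tau_0)^2$, and that of the final call is at most $\tilde BK^2/(\tilde\alpha h)^2$. Since $\sum_{j=1}^Kj^{2+\delta}\le(K+1)^{3+\delta}/(3+\delta)$, adding these costs gives \eqref{eq:W}.
\end{proof}

\begin{remark}[The printed constants]\label{rem:compare}
The bound \eqref{eq:W} is the one in \cite[Theorem~4.5]{BKKLPW}. The iteration count printed there is
\begin{equation}\label{eq:printed}
\left\lceil\frac1\epsilon\max\left\{\frac8\alpha[q_\alpha(\lambda_0)-q^*]+8\tau_0a_\infty+2h,\ \frac{\tilde\alpha h}{\tilde\eta}\right\}\right\rceil,
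\end{equation}
where $q(\lambda)=-\min_{x\in\X}\ell(x,\lambda)$, $q^*=\min q$, and $q_\alpha(\lambda_0)=\min_\lambda[q(\lambda)+\frac1{2\alpha}\|\lambda-\lambda_0\|^2]$. Young's inequality gives $\ell(x,\lambda)\le\AL(x,\lambda_0;\alpha)+\frac1{2\alpha}\|\lambda-\lambda_0\|^2$, and hence $-g(\lambda_0)\le q_\alpha(\lambda_0)$. Also, $q^*\le q(\lambda^*)=-f(x^*)$. Therefore $\Delta\le q_\alpha(\lambda_0)-q^*$. For $\tilde\alpha\ge3\alpha/4$, it follows that $K_\epsilon$ is at most \eqref{eq:printed}, and Theorem~\ref{thm:main} applies with $K$ equal to the printed count.
\end{remark}

\begin{remark}[The gradient bound]
In \cite{BKKLPW}, the bound $\|\nabla\phi(y_0)\|^2\le D_\AL$ is assumed on every sample path. Like Assumption~\ref{ass:growth}, it is stated there for the outer iterations and is also used for the final call. Their proof also uses $x_{-1}\in\X$, to bound $d$ by $D$. We need the gradient bound only in the mean, and Proposition~\ref{prop:bound} shows that such a bound always exists, independently of $K$. Thus $K=K_\epsilon$ gives $\E[\mathcal W]=\bigO(\epsilon^{-3-\delta})$ for all fixed $\alpha,\tilde\alpha>0$, with no boundedness hypothesis on the gradients or the multipliers.
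\end{remark}

\section{Counterexamples to the Printed Statement}\label{sec:examples}

The proof of \cite[Corollary~4.3]{BKKLPW}, on which their main theorem rests, uses the final tolerance to bound $\|c(\tilde x)-c(x_{k_*})\|$. What that tolerance bounds is $\|c(\tilde x)-c(\tilde z)\|$, where $\tilde z$ is an \emph{exact} minimizer for the penalty parameter $\tilde\alpha$. The point $x_{k_*}$ is inexact, and it belongs to the parameter $\alpha$. Each discrepancy leads to a counterexample.

Both examples use
\[
\X=[-1,1],\quad F\equiv0,\quad c(x)=x,\quad x_{-1}=0,\quad\lambda_0=1,\quad\alpha\ge\tilde\alpha=1,\quad\theta_g=\tfrac12 .
\]
Assumptions~\ref{ass:smooth} and~\ref{ass:kkt} hold with $L=0$ and $(x^*,\lambda^*)=(0,0)$. The gradients are exact, so Condition~\ref{con:sample} holds and the iterates do not depend on the sample sizes. With $c_0=\omega=1$ we have $C/d^2\ge1$, so random sample sizes can be chosen to satisfy Assumption~\ref{ass:growth}, even with equality, whenever samples are drawn.

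For $\beta\ge1$ we have $\Gamma(x,1;\beta)=\frac\beta2(x-1/\beta)^2$. This has two consequences.
\begin{itemize}
\item[(a)] If $(x_{k-1},\lambda_k)=(0,1)$ and $\alpha^2\tau_k\ge1$, then the solver accepts its starting point, and $(x_k,\lambda_{k+1})=(0,1)$.
\item[(b)] If $\lambda_{k_*}=1$, then $c(\tilde x)\ge1-\sqrt{h/K}$.
\end{itemize}

\subsection{The selection rule}
Take $\alpha=\tau_0=h=1$. By (a), $c(x_0)=0$, so $k_*=0$ minimizes $\E\|c(x_k)\|^2$, as \cite{BKKLPW} prescribes. By (b), $c(\tilde x)\ge1/2$ for every $K\ge4$. The printed theorem therefore fails for all small $\epsilon$, even though $\tilde\alpha=\alpha$, and no larger iteration count repairs it.

\subsection{The penalty parameters}
Take $\alpha=c_\alpha/\epsilon$, $\tau_0=c_\tau\epsilon$ and $h=c_h\epsilon$ with any positive constants, as in \cite[Corollary~4.6]{BKKLPW}, and let $K$ be the printed count \eqref{eq:printed}. Here $q(\lambda)=|\lambda|$, so $q_\alpha(\lambda_0)-q^*\le1$ and $K$ stays bounded as $\epsilon\to0$. For small $\epsilon$ we thus have $\alpha^2\tau_k\ge1$ for all $k<K$. By (a), all the multipliers $\lambda_k$ equal $1$. By (b), $c(\tilde x)\to1$ as $\epsilon\to0$, whichever index is selected. Hence the factor $\kappa$ cannot be dropped from \eqref{eq:K}, and the parameters of that corollary need not produce an $\epsilon$-accurate pair.

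\section{Final Remarks}\label{sec:final}

The complexity theorem of \cite{BKKLPW}, once its post-processing step is corrected, follows from the growth inequality \eqref{eq:growth} and the one-step inequality \eqref{eq:step}. Our result shares two limitations with the original. The sampling and tolerance conditions involve expectations that an implementation can only estimate. In addition, Assumption~\ref{ass:growth} is a hypothesis on the behavior of the solver and is not derived from the problem data.

\appendix

\section{A Bound on the Gradients}\label{app:bound}

\begin{proposition}\label{prop:bound}
In Theorem~\ref{thm:main}, one may take
\[
D_\AL=2\max_{x\in\X,\ \beta\in\{\alpha,\tilde\alpha\}}\|\nabla_x\AL(x,\lambda^*;\beta)\|^2
+2\|A\|^2\left(\|\lambda_0-\lambda^*\|^2+\alpha^2\tau_0a_\infty\right).
\]
\end{proposition}

\begin{proof}
For $x\in\X$ we have $\ell(x,\lambda^*)\ge f(x^*)\ge\min_{y\in\X}\AL(y,\lambda;\beta)$. Expanding the square therefore gives
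\begin{equation}\label{eq:fejer}
\|\lambda-\beta c(x)-\lambda^*\|^2-\|\lambda-\lambda^*\|^2
=2\beta\,[\AL(x,\lambda;\beta)-\ell(x,\lambda^*)]\le2\beta\,\Gamma(x,\lambda;\beta).
\end{equation}
By Condition~\ref{con:tol}, $\E\|\lambda_k-\lambda^*\|^2\le\|\lambda_0-\lambda^*\|^2+\alpha^2\tau_0a_\infty$ for every $k$, and so also for $k=k_*$. It remains to use $\nabla_x\AL(x,\lambda_k;\beta)=\nabla_x\AL(x,\lambda^*;\beta)-A^T(\lambda_k-\lambda^*)$.
\end{proof}

\section{Sample Complexity: Penalty Parameter of Order \texorpdfstring{$\epsilon^{-1/2}$}{epsilon to the -1/2}}\label{app:large}

The order $\epsilon^{-2}$ is attained by a single call that is stopped by \eqref{eq:accurate} itself. The proof uses the familiar fact that squared gradient norms decay faster than function gaps; cf.\ \cite{Nesterov}.

\begin{proposition}
Let $\epsilon\in(0,1)$, fix $\Lambda>\|\lambda_0-\lambda^*\|$, and set $\beta=4\Lambda/\sqrt\epsilon$. Run \eqref{eq:inner} on $\AL(\cdot,\lambda_0;\beta)$ from $y_0\in\X$, under Condition~\ref{con:sample} and Assumption~\ref{ass:growth}. Stop at the first $T$ for which $(y_T,\lambda_0-\beta c(y_T))$ is $\epsilon$-accurate for the step size $\eta_\beta$. Then $\E\sum_{t<T}|S_t|=\bigO(\epsilon^{-2})$.
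\end{proposition}

\begin{proof}
Use $z$, $d$ and $\gamma_t$ as in Lemma~\ref{lem:cost}; the bound \eqref{eq:regret} holds for the present $T$ by the same argument. Write $\eta=\eta_\beta$ and $R_t=R(y_t,\lambda_0;\beta)$. By \eqref{eq:fejer} with $x=z$, we have $\|c(z)\|\le2\Lambda/\beta=\sqrt\epsilon/2$. Every $t<T$ satisfies $\E\|c(y_t)\|^2>\epsilon$ or $\E\|R_t\|^2>\epsilon$, and we count these indices.

First let $t=0$. We have $\|c(y_0)\|\le\sqrt\epsilon/2+\|A\|d$, and \eqref{eq:step} with $\xi=0$ and $x=z$ gives $\|R_0\|\le2d/\eta$. So if $T\ge1$, as we may assume, then $1\le2d(\|A\|+1/\eta)/\sqrt\epsilon$.

If $t\ge1$ and $\E\|c(y_t)\|^2>\epsilon$, then \eqref{eq:growth} gives $\epsilon<\epsilon/2+4\gamma_t/\beta$. By \eqref{eq:regret}, there are at most $4d^2/(\beta\eta\epsilon)$ such indices.

Finally, put $m_t=\E\|y_{t+1}-y_t\|^2$. Nonexpansiveness and Condition~\ref{con:sample} give $\eta^2\E\|R_t\|^2\le2m_t+2\eta^2\E\|\xi_t\|^2\le3m_t$. Moreover, \eqref{eq:step} with $x=y_t$ gives $m_t\le2\eta(\gamma_t-\gamma_{t+1})$. Summation by parts and \eqref{eq:regret} now yield
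\[
\sum_{1\le t<T}t\,\E\|R_t\|^2\le\frac6\eta\sum_{1\le t<T}\gamma_t\le\frac{3d^2}{\eta^2}.
\]
If $N$ of these indices have $\E\|R_t\|^2>\epsilon$, the left-hand side is at least $\epsilon N^2/2$. Thus $N\le3d/(\eta\sqrt\epsilon)$.

Adding the three counts, and using $1/\eta=\bigO(\beta)$, we obtain
\[
\frac Td\le\frac{2\|A\|+5/\eta}{\sqrt\epsilon}+\frac{4D}{\beta\eta\epsilon}=\bigO(\epsilon^{-1}).
\]
The expected cost is at most $C(T/d)^2$ by Assumption~\ref{ass:growth}.
\end{proof}

\end{document}
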